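# A Short Proof of a Corrected Hessian Estimate for Brenier Potentials in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models* [CR] asserts that the Brenier potential of a denoising step of size $\epsilon$ and an explicit heat potential have Hessians within $C\epsilon^2$ in $C^\alpha$. **That statement is false, so it cannot be proved at full strength.** A Gaussian refutes it. With the sign of the heat potential corrected, it still fails for two independent reasons: it assumes too few derivatives, and all its bounds are local. We prove the claimed rate in the claimed norm, in every dimension and for every step size, under a local $C^{4,\alpha}$ bound and a globally Lipschitz score. Counterexamples show that none of the three changes can simply be omitted.

## 1 INTRODUCTION

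A diffusion model removes noise by following the probability flow ODE (Song et al., 2021). Optimal transport gives another map between the same two marginals. When their Jacobians are close, the stretching of the optimal map can be read from the curvature of the log-density.

**The claimed estimate** The proof in [CR] expands the transport equation and applies local elliptic estimates. It has three defects. Equation (37) there transports in the direction opposite to the theorem. The remainder in that equation presupposes uniform bounds on the unknown correction. Finally, Lemma 4 bounds a solution of an elliptic equation by its right-hand side alone, which fails for every nonzero solution of the homogeneous equation.

**Averaging in time** We compare the Brenier potential with the heat potential averaged over the step. The gradient of this average follows the probability flow to second order, and optimality transfers that accuracy to the Brenier map in $L^2$. The average also solves the Monge–Ampère equation to second order, so a linear estimate upgrades the $L^2$ bound. The unknown potential is never expanded.

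**Our contributions**

- We disprove the original statement in three independent ways (Proposition 1).
- We prove a corrected statement in three short steps (Theorem 1).
- For small steps, we also derive the only nonlinear a priori bound we need directly from the maximum principle (Lemma 3).

## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

Let $\rho\in C^4(\mathbb R^d)$ be a positive probability density and $\gamma_t$ the density of $\mathcal N(0,tI)$. Put
$$\rho_t=\rho*\gamma_t,\qquad g_t=\log\rho_t,\qquad g=g_0=\log\rho.$$
The balls $B_R$ are concentric, and we take their centre as origin when proving Theorem 1. A star denotes the Legendre transform, and $C^{k,0}=C^k$.

### 2.2 DIFFUSION AND OPTIMAL TRANSPORT

The heat equation and its probability flow ODE are
$$\partial_tg_t=\tfrac12\big(\Delta g_t+|\nabla g_t|^2\big),\qquad \dot X_t=-\tfrac12\nabla g_t(X_t).\tag{1}$$
Let $T=\nabla\Phi$ be the Brenier map from $\rho_\epsilon$ to $\rho$. Its potential satisfies
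$$\mathcal M[\Phi]:=\log\det\nabla^2\Phi+g(\nabla\Phi)-g_\epsilon=0.\tag{2}$$
Define the two heat potentials $U_\pm=\frac12|x|^2\pm\frac\epsilon2g$.

### 2.3 THE ORIGINAL ESTIMATE FAILS

Part 1 of the theorem in [CR] assumes $0<m\le\rho_\epsilon<M$ on $B_{2r}$ and $\|\rho\|_{C^{2,\alpha}(B_{2r})}\le C_0$. It concludes that
$$\|\nabla^2\Phi-\nabla^2U_-\|_{C^\alpha(B_r)}\le C(d,m,M,C_0)\,\epsilon^2.$$

**Proposition 1.**

1. *(Sign) This fails for $\rho=\gamma_1$.*
2. *(Smoothness) For each $\alpha\in(0,1]$, there is a fixed positive density $\rho\in C^4$ with $\nabla^2g$ bounded such that $\epsilon^{-2}\|\nabla^2\Phi-\nabla^2U_+\|_{C^\alpha(B_r)}\to\infty$ as $\epsilon\to0$.*
3. *(Locality) For $d\ge2$, there are a ball $B_{2r}$ and a uniformly bounded sequence of smooth positive densities, all equal near $\overline{B_{2r}}$, such that $\epsilon^{-1}\|\nabla^2\Phi-\nabla^2U_\pm\|_{L^\infty(B_r)}$ is unbounded. Here the $n$-th density is paired with $\epsilon=n^{-2}$.*

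For the first assertion, note that
$$\nabla^2\Phi=(1+\epsilon)^{-1/2}I,\qquad \nabla^2U_-=(1+\epsilon/2)I.$$
These differ by at least $\epsilon/2$, while $m,M,C_0$ can be fixed for all $\epsilon\le1$. Appendix A.2 proves the other two assertions.

### 2.4 A LIPSCHITZ SCORE RESTORES THE QUADRATIC RATE

**Theorem 1.** *Let $\alpha\in[0,1]$ and $\epsilon,m,L>0$. Assume*
$$\rho_\epsilon\ge m\ \text{ on }B_{2r},\qquad \|\rho\|_{C^{4,\alpha}(B_{2r})}\le C_0,\qquad \sup_{\mathbb R^d}\|\nabla^2g\|_{\rm op}\le L.\tag{3}$$

1. *There is $C=C(d,\alpha,r,m,C_0,L)$ such that*
$$\|\nabla^2\Phi-\nabla^2U_+\|_{C^\alpha(B_r)}\le C\epsilon^2.\tag{4}$$
2. *For either sign, and without assuming (3), if $\lambda_{\min}(\nabla^2U_\pm)<-\eta<0$ at some point, then the drift $\nabla U_\pm$ has Lipschitz constant greater than $\eta$.*

The proof is in Appendix A.1. Part 2 is the mode-splitting assertion of [CR] at full strength.

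The global hypothesis holds for every noisy marginal $\rho=\mu*\gamma_s$ of compactly supported data $\mu$. Indeed, $\nabla^2g=-I/s+\Sigma/s^2$, where the posterior covariance $\Sigma$ is bounded.

## 3 METHODS

We quote three classical results and nothing from [CR].

**(F1) Brenier maps** The map $T$ is a $C^3$ diffeomorphism of $\mathbb R^d$ with inverse $\nabla\Phi^*$ (Cordero-Erausquin & Figalli, 2019, Corollary 5). Its graph is cyclically monotone. It is therefore optimal, among couplings of $\rho_\epsilon$ and $\rho$, for every continuous nonnegative cost of the form $a(x)+b(y)-x\cdot y$ (Villani, 2009, Theorem 5.10). In particular, comparison with the noising coupling gives $\int|T-x|^2\rho_\epsilon\le d\epsilon$.

**(F2) Interior Monge–Ampère bounds** Let $\Omega$ be open and convex with $B_{2R}\subset\Omega\subset B_{R'}$. Let $v\in C^2(\overline\Omega)$ be convex and vanish on $\partial\Omega$, and put $f=\log\det\nabla^2v$.

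- A bound on $\|f\|_{L^\infty(\Omega)}$ bounds $\|v\|_{C^{1,\beta}(B_R)}$ for some $\beta\in(0,1)$. The exponent and constant depend only on that bound and on $d,R,R'$.
- For any $\beta\in(0,1)$, a bound on $\|f\|_{C^\beta(\Omega)}$ bounds $\|v\|_{C^{2,\beta}(B_R)}$, with a constant that also depends on $\beta$.

See Caffarelli (1990; 1991) or Figalli (2017, Chapter 4). We use (F2) only for a bound of order one, so it contributes nothing to the rate. For small $\epsilon$, Lemma 3 replaces it.

**(F3) Linear interior estimates** Let $k\in\{0,1\}$ and let $B'\Subset B$ be balls. If $\mathcal L=a^{ij}\partial_{ij}+b\cdot\nabla$ is uniformly elliptic, then
$$\|w\|_{C^{k+2,1/2}(B')}\le C\big(\|\mathcal Lw\|_{C^{k,1/2}(B)}+\|w\|_{L^2(B)}\big).$$
The constant depends on $d$, the balls, the ellipticity, and the $C^{k,1/2}(B)$ norms of the coefficients. This is Schauder's estimate combined with the local maximum principle (Gilbarg & Trudinger, 2001, Chapter 6 and Theorem 9.20).

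## 4 RELATED WORK

The closest argument is that of Li, Cheng & Wong (2026, Theorem 5.1), who compare a smooth flow on the torus with the optimal map in $L^2$ through a Fenchel gap. Our Step 1 uses the same device, which goes back to the stability bounds in Gigli (2011) and Manole et al. (2021). Averaging in time lets us apply it on $\mathbb R^d$ with only a Lipschitz score. Linearizing the Monge–Ampère equation, as in Step 3, is standard; see Loeper (2005) and Caja-Lopez, Delgadino & Kitagawa (2026).

Moving by half the score is the half-denoising of Hyvärinen (2024). Beyler & Bach (2025) bound its Wasserstein error through the probability flow, and Liang (2025) expands the one-dimensional Brenier map in the noise level. The flow itself is generally not optimal (Lavenant & Santambrogio, 2022).

Our supporting lemmas use known techniques. Short-time Lipschitz bounds for the score appear in Mooney et al. (2025), and the displacement bound in Goldman & Otto (2020). Lemma 3 adapts Pogorelov's classical computation. Warren (2025) applies a related maximum principle to maps near the identity.

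## 5 DISCUSSION

The link between valleys and stretching proposed in [CR] survives the correction. By (4), on $B_r$,
$$\|\nabla T\|_{\rm op}=1+\tfrac\epsilon2\lambda_{\max}(\nabla^2\log\rho)+O(\epsilon^2).$$
Thus denoising expands across valleys, where $\log\rho$ has positive curvature.

Theorem 1 has stronger hypotheses than the original claim. Appendix A.2 shows that the smoothness class $C^{4,\alpha}$ is needed, and that some global hypothesis is needed when $d\ge2$. We do not claim that a Lipschitz score is the weakest such hypothesis.

## REFERENCES

- [CR] *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models.* Manuscript.
- E. Beyler, F. Bach (2025). Optimal denoising in score-based generative models: the role of data regularity. arXiv:2503.12966.
- L. Caffarelli (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.
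- L. Caffarelli (1991). Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.* 44.
- L. Caffarelli, X. Cabré (1995). *Fully Nonlinear Elliptic Equations.* AMS.
- F.-U. Caja-Lopez, M. Delgadino, J. Kitagawa (2026). Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance. arXiv:2605.24232.
- D. Cordero-Erausquin, A. Figalli (2019). Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621.
- A. Figalli (2017). *The Monge–Ampère Equation and Its Applications.* EMS.
- N. Gigli (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54.
- D. Gilbarg, N. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- M. Goldman, F. Otto (2020). A variational proof of partial regularity for optimal transportation maps. *Ann. Sci. Éc. Norm. Supér.* 53.
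- A. Hyvärinen (2024). A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837.
- H. Lavenant, F. Santambrogio (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133.
- E. Li, W. Cheng, J. Wong (2026). Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.
- T. Liang (2025). Distributional shrinkage II: higher-order scores encode Brenier map. arXiv:2512.09295.
- G. Loeper (2005). On the regularity of the polar factorization for time dependent maps. *Calc. Var. PDE* 22.
- T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman (2021). Plugin estimation of smooth optimal transport maps. arXiv:2107.12364.
- C. Mooney, Z. Wang, J. Xin, Y. Yu (2025). Global well-posedness and convergence analysis of score-based generative models via sharp Lipschitz estimates. ICLR.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. ICLR.
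- C. Villani (2009). *Optimal Transport: Old and New.* Springer.
- M. Warren (2025). A quantitative stability result for regularity of optimal transport on compact manifolds. arXiv:2507.09035.

## A PROOFS FROM SECTION 2

### A.1 PROOF OF THEOREM 1

Part 2 follows from $\operatorname{Lip}(\nabla U_\pm)\ge\|\nabla^2U_\pm(x)\|_{\rm op}>\eta$.

For part 1, constants $C$ and smallness thresholds for $\epsilon$ depend only on $d,\alpha,r,m,C_0,L$. Constants $C_R$ may also depend on $R$. We use the elementary Lemmas 1 and 2, proved in Appendix B. Set
$$u=\frac12\int_0^\epsilon g_t\,dt,\qquad \Psi=\tfrac12|x|^2+u,\qquad \Lambda=(d+1)L,\qquad B=B_{3r/2}.$$

**Step 1: Optimality gives the rate.** Suppose $\epsilon\le1/\Lambda$. Run the flow (1) from $X_0\sim\rho$. Its velocity is Lipschitz by Lemma 1(c), and $\rho_t$ solves its continuity equation, so $X_t\sim\rho_t$. The same lemma then gives $\|\dot X_t\|_{L^2}\le C$. Since
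$$X_0-\nabla\Psi(X_\epsilon)=\frac12\int_0^\epsilon\big[\nabla g_t(X_t)-\nabla g_t(X_\epsilon)\big]dt,$$
we obtain $\|X_0-\nabla\Psi(X_\epsilon)\|_{L^2}\le C\epsilon^2$.

We have $\frac12I\preceq\nabla^2\Psi\preceq\frac32I$. Taylor's formula for $\Psi^*$ at $\nabla\Psi(x)$ therefore gives
$$\tfrac13|y-\nabla\Psi(x)|^2\le\Psi(x)+\Psi^*(y)-x\cdot y\le|y-\nabla\Psi(x)|^2.$$
By (F1), $T$ is optimal for the cost in the middle. Comparing it with the coupling $(X_\epsilon,X_0)$ yields
$$\int|T-\nabla\Psi|^2\rho_\epsilon\le3\,\mathbb E|X_0-\nabla\Psi(X_\epsilon)|^2\le C\epsilon^4.\tag{5}$$

**Step 2: A bound of order one.** This step needs no smallness of $\epsilon$. Normalize $\Phi(0)=0$, so that $\Phi^*(T(0))=0$. By Lemma 2, $\Phi\le C_R$ on $B_R$ and $\Phi^*\le C$ on $B_1$. The latter implies $\Phi(x)\ge|x|-C$. Hence each $B_{2R}$ lies in a sublevel set $\{\Phi<h\}\subset B_{C_R}$, on which (F2) applies to $\Phi-h$.

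The function $f=\log\det\nabla^2\Phi=g_\epsilon-g(T)$ is bounded on every ball, by Lemmas 1(a) and 2. By (F2), $T$ has a Hölder bound on every ball, and hence so does $f$. Applying (F2) again gives Lipschitz bounds for $T$ and $f$, and then
$$\|\Phi\|_{C^{2,1/2}(B_{7r/4})}\le C.\tag{6}$$
Since $f$ is bounded, also $\nabla^2\Phi\succeq I/C$ there. Differentiating (2) gives
$$\mathcal LT=\nabla g_\epsilon,\qquad \mathcal L=\Phi^{ij}\partial_{ij}+(\nabla g)(T)\cdot\nabla,\qquad(\Phi^{ij})=(\nabla^2\Phi)^{-1}.\tag{7}$$
By (F3), $\|\Phi\|_{C^{3,1/2}(B)}\le C$. Together with Lemma 1, this proves (4) when $\epsilon$ exceeds any fixed threshold. We may now assume that $\epsilon$ is small.

**Step 3: Subtracting the equations.** For small $\epsilon$, both $T$ and $\nabla\Psi$ map $B$ into $B_{7r/4}$. Integrating (1) gives $g_\epsilon-g=\Delta u+\frac12\int_0^\epsilon|\nabla g_t|^2dt$. Hence
$$\begin{aligned}\mathcal M[\Psi]={}&\big[\log\det(I+\nabla^2u)-\Delta u\big]+\big[g(x+\nabla u)-g-\nabla g\cdot\nabla u\big]\\&+\frac12\int_0^\epsilon(\nabla g-\nabla g_t)\cdot\nabla g_t\,dt.\end{aligned}$$
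By Lemma 1(b), $u=O(\epsilon)$ in $C^{4,\alpha}$ and $\nabla g-\nabla g_t=O(t)$ in $C^{1,\alpha}$. The two brackets are quadratic Taylor remainders. It follows that
$$\|\mathcal M[\Psi]\|_{C^{1,\alpha}(B)}\le C\epsilon^2.\tag{8}$$

Let $w$ be $\Phi-\Psi$ minus its mean on $B$. By (5), the bound $\rho_\epsilon\ge m$ and Poincaré's inequality, $\|w\|_{L^2(B)}\le C\epsilon^2$. Since $\mathcal M[\Phi]=0$,
$$a^{ij}\partial_{ij}w+b\cdot\nabla w=-\mathcal M[\Psi],$$
where
$$a=\int_0^1(\nabla^2\Psi+s\nabla^2w)^{-1}ds,\qquad b=\int_0^1(\nabla g)(\nabla\Psi+s\nabla w)\,ds.$$
By Step 2, this operator is uniformly elliptic with coefficients bounded in $C^{1,1/2}(B)$. Apply (F3) and (8), taking $k=0$ if $\alpha\le\frac12$ and $k=1$ otherwise. In both cases $\|w\|_{C^{2,\alpha}(B_r)}\le C\epsilon^2$.

Finally, $\Psi-U_+=\frac12\int_0^\epsilon(g_t-g)\,dt$ is $O(\epsilon^2)$ in $C^{2,\alpha}(B_r)$ by Lemma 1(b). This proves (4). $\square$

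### A.2 PROOF OF PROPOSITION 1

#### SMOOTHNESS

It suffices to treat $d=1$ and take products with Gaussians. Let $\rho=\gamma_1+h$, where $h\in C_c^4(-r,r)$ is small, has integral zero, and is not in $C^{4,\alpha}$. The distribution function $F$ of $\rho$ satisfies
$$F(T)=F*\gamma_\epsilon=F+\tfrac\epsilon2\rho'+\tfrac{\epsilon^2}8\rho'''+o(\epsilon^2).$$
Inverting $F$ gives, locally uniformly,
$$\frac{T-U_+'}{\epsilon^2}\longrightarrow J:=\frac{\rho'''}{8\rho}-\frac{(\rho')^3}{8\rho^3}.$$
If (4) held along any sequence $\epsilon\to0$, the Arzelà–Ascoli theorem would give $J\in C^{1,\alpha}(-r,r)$. Then $\rho\in C^{4,\alpha}(-r,r)$, a contradiction.

Keeping $U_-$ and reversing the transport does not help. In that case $(T^{-1}-U_-')/\epsilon^2\to g'g''/4-J$, and $g'g''\in C^2$ gives the same contradiction.

#### LOCALITY

We place fine oscillations in a cube and show that they affect the optimal map outside it.

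**A periodic model.** Write $\langle\cdot\rangle$ for the mean over a period $2\pi$. For small $a>0$, set
$$H(s)=\cos s+\cos2s,\qquad F(s)=s+aH(s),\qquad G=F*\gamma_1,\qquad p=F',\qquad q=G'.$$
The map $\tau=F^{-1}\circ G$ transports $q$ to $p$, and $v=\tau-\mathrm{id}$ is periodic. With $\theta=e^{-1/2}$, let
$$K=H*\gamma_1-H=-(1-\theta)\cos s-(1-\theta^4)\cos2s.$$
The equation $v=a[K+H-H(\cdot+v)]$ gives
$$v=aK-a^2H'K+a^3\big((H')^2K-\tfrac12H''K^2\big)+O(a^4).$$
Taking means,
$$\kappa:=\langle v\rangle=-\tfrac14a^3\theta(1+\theta)(1-\theta)^3+O(a^4).$$
Fix $a<1/3$ with $\kappa\ne0$, and put $\omega=\langle v^2q\rangle$.

If $f$ is an increasing diffeomorphism with $f-\mathrm{id}$ periodic, substitution gives $\langle f^{-1}-\mathrm{id}\rangle=-\langle f-\mathrm{id}\rangle$. Thus $\langle vq\rangle=\langle F^{-1}-G^{-1}\rangle=0$, and $\tau^{-1}-\mathrm{id}$ has mean $-\kappa$. For a primitive $\psi$ of $\tau$, the gap $\psi(s)+\psi^*(t)-st$ consequently takes the form
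$$\tfrac12(t-s)^2-\kappa(t-s)-\varphi_1(s)-\varphi_2(t)\ \ge\ c\,|t-\tau(s)|^2,\tag{9}$$
with $\varphi_1,\varphi_2$ periodic and $c>0$. The gap vanishes at $t=\tau(s)$. Averaging that identity against $q$ gives
$$\langle\varphi_1q\rangle+\langle\varphi_2p\rangle=\omega/2.$$

**The densities.** Let $Q=(0,2\pi)^d$. Fix a smooth positive probability density $\sigma$ that equals a constant $\sigma_0$ on $Q$ and is proportional to $\gamma_1$ outside a large ball. Choose $\chi_n\in C_c^\infty(Q;[0,1])$ equal to $1$ at points of $Q$ at distance at least $n^{-1/2}$ from $\partial Q$, with $|\nabla\chi_n|\le C\sqrt n$. Set
$$\rho=\sigma+\frac{a\sigma_0}{n}\,\partial_1\big[\chi_n(x)H(nx_1)\big],\qquad\epsilon=n^{-2}.$$
For large $n$, these are uniformly bounded probability densities with uniform positive lower bounds on compact sets. On compact subsets of $Q$, we have $\rho=\sigma_0p(nx_1)$ and $\rho_\epsilon=\sigma_0q(nx_1)+o(1)$.

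**Their cost.** For a finite measure $\mu$, put $\mathcal E(\mu)=n^2W_2^2(\mu*\gamma_\epsilon,\mu)$. This functional is subadditive and is at most $d$ times the mass of $\mu$.

First take $\mu=p(nx)\mathbf 1_A$ for a bounded interval $A$. Comparing distribution functions shows that the monotone map $t_n$ satisfies $n(t_n(x)-x)=v(nx)+o(1)$ on compact subsets of the interior of $A$. This map also minimizes the quartic cost, so the fourth moment of $n(t_n-x)$ is bounded. Neighbourhoods of the endpoints are therefore negligible, and $\mathcal E(\mu)\to|A|\omega$. The case $a=0$ gives $\mathcal E(\mathbf 1_A)\to0$.

Taking products, for every box $A\subset\mathbb R^d$ we get
$$\mathcal E\big(p(nx_1)\mathbf 1_A\big)\to|A|\omega,\qquad \mathcal E(\mathbf 1_A)\to0.$$
Approximate $\rho$ from below by $\sigma_0p(nx_1)$ on a box $A\Subset Q$, and by constants on finitely many boxes outside $Q$. The remaining mass can be made arbitrarily small, so
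$$\limsup_n\mathcal E(\rho)\le\sigma_0|Q|\omega.\tag{10}$$

**The contradiction.** Outside $\overline Q$, we have $\nabla^2U_\pm=I+O(\epsilon)$ locally uniformly. If no ball there satisfies the third assertion, the same holds for $\nabla^2\Phi$. Suppose so.

The fields $V_n=n(T-\mathrm{id})$ satisfy $\int|V_n|^2\rho_\epsilon=\mathcal E(\rho)\le d$. A subsequence converges weakly in $L^2_{\rm loc}$ to a curl-free field $V$. On the connected set $\mathbb R^d\setminus\overline Q$ we have $\nabla V_n\to0$, so $V_n$ converges locally uniformly to a constant $b$. There (2) gives $\sigma(x+V_n/n)=\sigma(x)+O(n^{-2})$. Hence $b\cdot\nabla\sigma=0$, and the Gaussian tail forces $b=0$.

By Cauchy–Schwarz, $\int_{Q^c}V_n\rho_\epsilon\to0$. Since $\rho$ and $\rho_\epsilon$ have the same mean, also $\int_QV_n\rho_\epsilon\to0$.

Now integrate (9), at $(s,t)=(nx_1,nT_1(x))$, against $\rho_\epsilon$ over $Q$. The mass carried across $\partial Q$ tends to zero, so the integrals of $\varphi_1$ and $\varphi_2$ sum to $\sigma_0|Q|\omega/2+o(1)$. With (10), this gives
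$$\int_Q|(V_n)_1-v(nx_1)|^2\rho_\epsilon\to0.$$
Thus the first component of $V$ is $\kappa\mathbf 1_Q$. But $V$ is curl-free and compactly supported. Testing $\partial_2(V\cdot e_1)=\partial_1(V\cdot e_2)$ against $x_2$ gives $\int V\cdot e_1=0$, contradicting $\kappa\neq0$. $\square$

## B SUPPORTING LEMMAS

Assume (3) throughout, and recall that $\Lambda=(d+1)L$.

**Lemma 1** (Heat flow bounds). *We have $\epsilon\le C$, and the following hold for $0\le t\le\epsilon$.*

*(a) On $\mathbb R^d$, $|\nabla\rho_t|\le C$ and $|g_t(x)|\le C(1+|x|^2)$. In particular, $\|g_t\|_{C^1(B_R)}\le C_R$.*

*(b) On $B_{7r/4}$, $\|g_t\|_{C^{4,\alpha}}\le C$ and $\|g_t-g\|_{C^{2,\alpha}}\le Ct$.*

*(c) If $t\le1/(2L)$, then $\|\nabla^2g_t\|_{\rm op}\le\Lambda$ on $\mathbb R^d$ and $\int|\nabla g_t|^2\rho_t\le d\Lambda$.*

*Proof.* The bound on $\epsilon$ follows from $m\le\rho_\epsilon(0)\le(2\pi\epsilon)^{-d/2}$.

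(a) Integrating $\rho(x+z)\ge\rho(x)e^{\nabla g(x)\cdot z-L|z|^2/2}$ in $z$ gives
$$\rho\le Ce^{-|\nabla g|^2/(2L)}.$$
Hence $\rho$, $\nabla\rho$ and $\nabla^2\rho$ are bounded, as are their convolutions with $\gamma_t$. Next,
$$m\le\rho_\epsilon(0)\le\sup_{B_R}\rho+C/R^2,$$
so $\rho(y)\ge m/2$ at some point with $|y|\le C$. There $|g(y)|+|\nabla g(y)|\le C$, and Taylor's formula gives $g\ge-C(1+|x|^2)$. Jensen's inequality $g_t\ge g*\gamma_t$ extends this to $g_t$.

(b) Split $\rho=\chi\rho+(1-\chi)\rho$, with a cutoff $\chi\in C_c^\infty(B_{2r})$ equal to $1$ on $B_{15r/8}$. Convolution does not increase the $C^{4,\alpha}$ norm of the first part. The second part lies at distance at least $r/8$ from $B_{7r/4}$, where each derivative of $\gamma_t$ is bounded uniformly in $t$. With (a), this bounds $g_t$ in $C^{4,\alpha}$. Integrating (1) gives the second bound.

(c) For $t>0$, let $Y$ have density proportional to $e^{-W}$, where $W(y)=|x-y|^2/(2t)-g(y)$. Differentiating the convolution gives
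$$\nabla^2g_t(x)=\mathbb E\,\nabla^2g(Y)+\operatorname{Cov}\big(\nabla g(Y)\big).$$
We have $\nabla^2W\succeq LI$. If $y_*$ minimizes $W$, integration by parts yields
$$d=\mathbb E\big[(Y-y_*)\cdot\nabla W(Y)\big]\ge L\,\mathbb E|Y-y_*|^2.$$
The covariance therefore has norm at most $L^2\,\mathbb E|Y-y_*|^2\le dL$, which proves the Hessian bound.

For a cutoff $0\le\chi\le1$, put $N=\int\chi^2|\nabla g_t|^2\rho_t$. Integration by parts gives $N\le d\Lambda+2\|\nabla\chi\|_\infty\sqrt N$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. $\square$

**Lemma 2** (Displacement). *On $B_R$, $|T-\mathrm{id}|+|T^{-1}-\mathrm{id}|\le C_R\,\epsilon^{1/(d+2)}$.*

*Proof.* Fix $x_0\in B_R$ and write $T(x_0)-x_0=Ne$, with $N\ge0$ and $|e|=1$. Put $h=\epsilon^{1/(d+2)}$. For $x=x_0+z$ with $|z-he|<h/2$, monotonicity gives
$$(T(x)-x)\cdot z\ge Ne\cdot z-|z|^2,$$
so $|T(x)-x|\ge N/3-3h/2$. These points have $\rho_\epsilon$-mass at least $h^d/C_R$ by Lemma 1(a). Since $\int|T-x|^2\rho_\epsilon\le dh^{d+2}$, we obtain $N\le C_Rh$. The same argument applies to $T^{-1}$ and $\rho$. $\square$

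The last lemma is optional: it is an alternative to (F2) for small steps.

**Lemma 3** (Direct Hessian bound). *For small $\epsilon$, $\|\nabla^2\Phi-I\|_{L^\infty(B_{2r})}\le C\epsilon^{1/(2d+4)}$, and (6) holds.*

*Proof.* By Lemma 2, $|T-x|\le\delta:=C\epsilon^{1/(d+2)}$ on $B_{4r}$. Fix $x_0\in B_{2r}$ with $\lambda_{\max}(\nabla^2\Phi(x_0))\ge1$, and set
$$\zeta=1-r^{-2}\big[\Phi-\Phi(x_0)-T(x_0)\cdot(x-x_0)\big],\qquad P=\frac{|T-x|^2}{2\delta}.$$
On $|x-x_0|=2r$, the bracket is at least $2r^2-4r\delta>r^2$. So the convex set $\{\zeta\ge0\}$ lies in $B_{4r}$. On it, $\zeta\le1$, $|\nabla\zeta|\le C$ and $\mathcal L\zeta\ge-C$, with $\mathcal L$ as in (7).

Maximize $\zeta^2e^P\partial_{\xi\xi}\Phi$ over this set and over unit vectors $\xi$. At the maximum, choose coordinates with $\nabla^2\Phi=\operatorname{diag}(\lambda_i)$ and $\xi=e_1$. Put
$$S=\sum_i(\lambda_i-1)^2/\lambda_i,\qquad \ell=\log\Phi_{11},$$
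where subscripts on functions denote derivatives. Comparison with $x_0$ gives $\zeta^2\lambda_1\ge\frac12$. Also $\lambda_1+1/\lambda_1\le S+2$, so $1/\zeta\le2(S+2)$.

Differentiating (7) gives
$$\mathcal L\Phi_{11}=\sum_{i,j}\frac{\Phi_{1ij}^2}{\lambda_i\lambda_j}+\partial_{11}g_\epsilon-\lambda_1^2(\partial_{11}g)(T).$$
Keeping the terms with $i=1$ or $j=1$, and using (7) for $P$, we obtain
$$\mathcal L\ell\ge\sum_{i>1}\frac{\ell_i^2}{\lambda_i}-\Lambda(S+2),\qquad\mathcal LP\ge\frac S\delta-C,\qquad\sum_i\frac{P_i^2}{\lambda_i}\le S.$$
The first-order condition $2\zeta_i/\zeta=-\ell_i-P_i$ gives $2\zeta_i^2/\zeta^2\le\ell_i^2+P_i^2$. Use this for $i>1$, and use $\zeta^2\lambda_1\ge\frac12$ for $i=1$. The second-order condition becomes
$$0\ge\mathcal L(\ell+P+2\log\zeta)\ge S/\delta-C(1+S).$$
Thus $S\le C\delta$, and maximality gives $\lambda_{\max}(\nabla^2\Phi(x_0))\le e^{\delta/2}\lambda_1\le1+C\sqrt\delta$. This upper bound is trivial at all other points of $B_{2r}$. By Lemma 1(a), $\det\nabla^2\Phi=\rho_\epsilon/\rho(T)=1+O(\delta)$, which gives the matching lower bound on the eigenvalues.

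Finally, the linear Cordes–Nirenberg estimate says that if $\|a-I\|_\infty$ is below a dimensional constant, then the interior $C^{1,1/2}$ norm of $v$ is controlled by $\|v\|_\infty+\|a^{ij}\partial_{ij}v\|_\infty$ (Caffarelli & Cabré, 1995, Introduction). By (7), it applies to each component of $T$ and gives (6). $\square$
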